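# What the odorants are: Learning nearly all of an unsaturated receptor code from its silences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoding by elimination discards every odorant that binds a silent receptor, and so presupposes a table of which odorants bind which receptors. We show that nearly all of this table can be learned in polynomial time from responses to unlabeled mixtures, with no randomness, rank or separation condition on the binding matrix. We assume that receptors act as OR gates, each silent with at least a constant probability $\sigma$, and that the $N_{\rm L}$ odorants occur independently, with unknown frequencies that are at least inverse polynomial. For any fixed $\delta>0$, our algorithm returns a list of confirmed binding patterns, and a second list of at most $\delta N_{\rm L}$ candidates that contains all the others. Recovery is exact when the frequencies take a bounded number of separated values, and in particular when they are equal. Bounded graded responses with known saturation also yield the affinities of the confirmed odorants. For fixed $\delta$ and small $\sigma$, the sample size is a polynomial of degree $O(\log(1/\sigma))$, and this order is necessary. The main tool is a determinant inequality that bounds the geometric mean of the error amplification by an absolute constant.

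## I. Introduction

A silent receptor rules out all of its ligands at once. Singh, Tchernookov and Balasubramanian [1] made this principle, known in group testing as COMP [2], the basis of a scheme that decodes mixtures of thousands of possible odorants from a few hundred receptors. They also identified its main limitation. The decoder must know the odorants and the sensing matrix, and an animal is given neither. Their substitute, a random expansion followed by a classifier, needs labeled examples of every target. Whether the constituents of odors can be discovered from mixtures alone is an old question in olfaction [3, 4].

For binary receptors, this is the problem of learning an OR network with independent hidden causes. Nguyen and Zheng [5] proved that such networks are identifiable, but their algorithm is exponential in the number of receptors in the worst case. Efficient algorithms, which also allow individual connections to fail at random, restrict the network. They assume few causes per output [6], a known graph [7], quartets of outputs that single out each cause [8], or a random-like matrix with no more causes than outputs [9]. Recent work characterizes identifiability with dependent causes [10], which is a separate question from efficient learning. Olfaction fits these restrictions poorly: odorants far outnumber receptors, each receptor has hundreds of ligands, and related molecules can have nested or nearly identical patterns.

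The obstacle is the propagation of errors. The negative log probability that a set of receptors is silent is a coverage function, and sparse functions of this kind can be reconstructed from exact values on large sets [11, 12]. Large sets, however, are almost never silent. Sets of logarithmic size are silent often enough, and the partial identification method of Wigderson and Yehudayoff [13] can use them, but its bound on error amplification is $N_{\rm L}^{O(\log N_{\rm L})}$. The improvements of this bound for population recovery [14, 15] exploit noise that is independent between coordinates. Here the noise consists of the other odorants, and its correlations are part of what must be learned.

We show that a polynomial bound holds for all but a small fraction of the odorants, for every binding matrix, and that the exceptions can be listed. This suffices to learn nearly the whole code in polynomial time, provided that the odorants are independent and not too rare, and that the receptors are not saturated. We know of no earlier polynomial guarantee for unrestricted binding matrices from independent samples. With the equal frequencies assumed in [1], no exceptions remain. Exact recovery in polynomial time with arbitrary frequencies is left open.

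## II. Results

### A. Learning binding patterns

Let $S$ be an $N_{\rm R}\times N_{\rm L}$ sensing matrix, with $N_{\rm L}\ge1$. The *pattern* of odorant $j$ is the set of receptors that it binds,
$$A_j=\{i:S_{ij}\neq0\}.$$
We take the patterns to be nonempty and distinct. In binary data, an odorant with an empty pattern is invisible, and odorants with the same pattern act as one. Write $\mathcal A=\{A_1,\dots,A_{N_{\rm L}}\}$.

A mixture has independent concentrations $c_j\ge0$, and odorant $j$ has frequency $p_j=P(c_j>0)$. A receptor is *active* if it binds an odorant that is present, and *silent* otherwise. The learner sees only the sets of active receptors in $n$ independent mixtures. It knows bounds $N\ge2$ and $\sigma,\tau\in(0,1)$ such that
$$N_{\rm L}\le N,\qquad p_j\ge\tau,\qquad P(\text{receptor } i\text{ is silent})\ge\sigma \tag{1}$$
for all $i$ and $j$. It does not know $S$, $N_{\rm L}$ or the $p_j$. Throughout, $\log$ has base 2 and $C$ is a sufficiently large absolute constant.

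**Theorem 1.** *Assume (1), and let $\delta\in(0,1]$, $\varepsilon\in(0,\tau/3]$ and $\beta\in(0,1)$. There is an algorithm that uses*
$$n=\left\lceil N^{C\log(2/(\sigma\delta))}\,\varepsilon^{-2}\ln(2N_{\rm R}/\beta)\right\rceil \tag{2}$$
*mixtures, runs in time polynomial in $n$ and $N_{\rm R}$, and returns disjoint lists $L$ (confirmed) and $U$ (unresolved). With probability at least $1-\beta$,*
$$L\subseteq\mathcal A\subseteq L\cup U,\qquad |U|\le\delta N_{\rm L}, \tag{3}$$
*and the frequency of every confirmed odorant is estimated to within $\varepsilon$.*

Thus every true pattern appears in the output with no wrong entry, and the number of odorants is determined to within $\delta N_{\rm L}$. The patterns may overlap in any way, and $N_{\rm L}$ may be exponentially larger than $N_{\rm R}$.

The output can be used directly for decoding. Elimination declares odorant $j$ present exactly when all of $A_j$ is active, and this decision involves no other pattern. Elimination run on $L\cup U$ therefore gives, for every true odorant and every future mixture, the same answer as the decoder that knows $S$. It also gives answers for at most $\delta N_{\rm L}$ spurious patterns, all of which are marked as unresolved.

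The algorithm has three steps. Complete proofs are in the Supplementary Information (SI).

**Step 1: Measurement.** Give odorant $j$ the weight $w_j=-\ln(1-p_j)\ge\tau$, and let $\pi(T)$ be the probability that all receptors in a set $T$ are silent. By independence,
$$-\ln\pi(T)=\sum_{j:\,A_j\cap T\ne\emptyset}w_j . \tag{4}$$
This familiar identity [5, 7] implies $\pi(T)\ge\sigma^{|T|}$, so sets of size $O(\log N)$ can be measured accurately. Summing it over single receptors gives $N_{\rm L}\le N_{\rm R}\ln(1/\sigma)/\tau$, which supplies a value of $N$ if none is known.

A *query* is a function of a pattern $x$ of the form
$$u(x)=\mathbf 1[\,I\subseteq x,\ J\cap x=\emptyset\,],\qquad I\neq\emptyset .$$
Its length is $|I\cup J|$. Inclusion–exclusion turns (4) into the total weight of the odorants that satisfy any short query. A product of two queries is again a query, possibly identically zero.

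**Step 2: Estimation.** Suppose that the weights are supported on a known family $X$ of $k$ candidates, and denote them by $f\in\mathbb R^X$. Following [13], we choose $k$ queries $u_a$ of length at most $\log k+1$ for which the matrix $V_{ax}=u_a(x)$ is triangular with unit diagonal. These determine $f$, but solving a triangular system compounds errors.

We instead measure all the products $u_au_b$. Their weights form the matrix
$$H(f)=V\,\mathrm{diag}(f)\,V^{\mathsf T},\qquad\text{with}\qquad \det H(f)=\prod_{x\in X}f(x). \tag{5}$$
The determinant ties the product of the unknowns to the measured numbers. Let $\kappa_x$ be the largest possible value of $f(x)^2$ when the Frobenius norm $\|H(f)\|_F$ is 1. This is the squared factor by which least squares can amplify errors at $x$. We prove that, for every $X$,
$$\Big(\prod_{x\in X}\kappa_x\Big)^{1/k}\le4. \tag{6}$$
It follows that at least half of the weights can be estimated with polynomial amplification. We can compute which half, subtract its contribution, and repeat on the rest.

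**Step 3: Elimination.** To find candidates, we add one receptor at a time, as in population recovery [13, 16]. Each partial pattern has two possible extensions. We discard those whose weight is found to be zero, and keep those that are confirmed or unresolved. Three rounds of Step 2 already outweigh this doubling, so the list stays of size $O(N_{\rm L})$. Only the list passes from one receptor to the next, and numerical errors do not accumulate across receptors.

### B. Exact recovery

Choosing $\delta<1/N$ empties $U$, at quasi-polynomial cost. When there are few distinct frequencies, polynomial cost suffices.

**Theorem 2.** *Assume (1). Suppose also that the $p_j$ take at most $m$ distinct values, any two of which differ by at least $\tau$. The learner knows $m$, but neither the values nor which odorants have them. Then*
$$n=\left\lceil N^{C(m+\log(1/\sigma))}\,\tau^{-2}\ln(2N_{\rm R}/\beta)\right\rceil$$
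*mixtures and time polynomial in $n$ and $N_{\rm R}$ suffice to recover $\mathcal A$ exactly, with probability at least $1-\beta$.*

In the mixture model of [1], every odorant has frequency $K/N_{\rm L}$, so $m=1$. Suppose that $K\le N_{\rm L}/2$ and that no receptor binds more than a fraction $s$ of the odorants. Then we may take $\sigma=e^{-2sK}$. Elimination is designed for the regime $sK=O(1)$. Throughout that regime, for every matrix with distinct nonempty patterns, the presence decoder of [1] can be constructed exactly, in polynomial time and without labels.

### C. Learning affinities

Estimating concentrations requires the values of $S_{ij}$ as well as their support. Suppose that each mixture provides, along with its set of active receptors, graded signals
$$Y_i=\sum_jS_{ij}c_j+\xi_i,\qquad \mathbb E[\xi_i\mid \boldsymbol c]=0,\qquad |Y_i|\le B. \tag{7}$$
In the competitive binding model of [1], with known saturation parameter $d$ and bounded concentrations, we can take $Y_i=R_i/(1-dR_i)$ and $\xi_i=0$.

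The concentration laws may be unknown and may differ between odorants. We assume that the means $\bar c_j=\mathbb E c_j$ are finite. Multiplying a column of $S$ by a positive constant and dividing $c_j$ by the same constant changes no observation, so we aim for the products $S_{ij}\bar c_j$.

**Theorem 3.** *Assume (1) and (7). With the sample size, time bound and success probability of Theorem 1, we can also estimate $S_{ij}\bar c_j$ to within $\varepsilon B$, for every receptor $i$ and every confirmed odorant $j$.*

The reason is that conditioning on silence removes some odorants and leaves the others undisturbed:
$$\mathbb E[Y_i\mid T\text{ silent}]=\sum_{j:\,A_j\cap T=\emptyset}S_{ij}\bar c_j . \tag{8}$$
The affinities thus obey the same linear equations as the weights. Step 2 makes no use of positivity, so inhibitory entries $S_{ij}<0$ are allowed, provided that an inhibited receptor is recorded as active.

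### D. Noise and saturation

Theorems 1 and 2 also hold if each active receptor is independently misread as silent with a known probability $\gamma\le1/2$ (SI, Sec. 3). Independent spontaneous activity of receptor $i$, with an unknown probability of at least $\tau$, is an additional source with pattern $\{i\}$. Theorem 1 covers it when such sources are counted in $N_{\rm L}$ and $\sigma$.

Saturation has an unavoidable cost.

**Theorem 4.** *Let $\sigma\le e^{-2}$, let $N=2^\ell$ for an integer $\ell\ge3$, and set $N_{\rm R}=\ell$ and $\tau=1/(2N)$. Consider any learner that sees $n$ binary responses. Suppose that, for every model satisfying (1), it returns with probability at least $2/3$ a list of at most $3N_{\rm L}/2$ patterns containing $\mathcal A$. Then*
$$n\ge\tfrac23\,N^{\log(1/\sigma)-\log e}.$$

For fixed $\delta\le1/2$ and $\tau=1/(2N)$, Theorems 1 and 4 together show that the worst-case sample complexity is $N^{\Theta(\log(1/\sigma))}$ for small $\sigma$.

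## III. Discussion

The analysis in [1] shows that receptors must often be silent if a known code is to be read by elimination. Our results show that the same property makes an unknown code learnable. With independent odorants that are not too rare, a constant probability of silence is enough to learn all but an arbitrarily small fixed fraction of any OR code in polynomial time. Chemical similarity between odorants cannot prevent this, however it is arranged. As silence becomes rare, every learner of binary responses pays for it in the exponent.

Independence is a real restriction, but it applies to sources and need not hold for individual molecules. A source that always releases the same blend has a single pattern, the union of the patterns of its components. Sources with shared ingredients give strongly overlapping patterns, which Theorem 1 permits. What is learned is then the repertoire of sources.

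The exponents in our bounds are large, and we do not propose the algorithm as a neural circuit. We also do not treat antagonists that silence a receptor completely, since they invalidate (4).

The main mathematical question left open is whether $U$ can always be emptied in polynomial time when the frequencies are arbitrary. Inequality (6) controls a geometric mean, and so does not exclude a few very poorly determined weights. On any given data set, however, the algorithm reports which patterns are in doubt.

---

# Supplementary Information

A *family* is a collection of distinct nonempty sets of receptors. For a function $f$ on a family $X$ and a query $u$, write
$$\langle f,u\rangle=\sum_{x\in X}f(x)u(x).$$

## 1. The determinant inequality

The first lemma is the halving construction behind partial identification [13].

**Lemma S1.** *Given a family $X$ of $k\ge1$ patterns, we can compute in polynomial time an ordering $x_1,\dots,x_k$ and queries $u_1,\dots,u_k$ of length at most $\log k+1$ such that*
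$$u_a(x_a)=1,\qquad u_a(x_b)=0\quad\text{for }b>a.$$
*The queries involve only receptors that occur in patterns of $X$.*

*Proof.* Start with all of $X$. While more than one pattern remains, choose a receptor on which the remaining patterns disagree. It splits them into two nonempty parts. Keep a part of smallest size, and record the receptor in $I$ if that part contains it and in $J$ otherwise.

After at most $\log k$ steps, a single pattern $x_1$ remains. Add any element of $x_1$ to $I$, so that $I\neq\emptyset$. The resulting query $u_1$ equals 1 at $x_1$ and 0 on the rest of $X$. Delete $x_1$ and repeat. ∎

The matrix $V_{ab}=u_a(x_b)$ has determinant 1. Define $H(f)$ by (5), so that $H(f)_{ab}=\langle f,u_au_b\rangle$. Then
$$\|H(f)\|_F^2=f^{\mathsf T}\Gamma f,\qquad \Gamma_{xy}=\Big(\sum_au_a(x)u_a(y)\Big)^2 . \tag{S1}$$
Since $V$ is invertible, $H(f)=0$ only when $f=0$. Hence $\Gamma$ is positive definite. Put $\kappa_x=(\Gamma^{-1})_{xx}$. The Cauchy–Schwarz inequality gives
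$$f(x)^2\le\kappa_x\|H(f)\|_F^2, \tag{S2}$$
with equality when $f$ is column $x$ of $\Gamma^{-1}$. This agrees with the definition of $\kappa_x$ in the main text.

**Lemma S2.** *We have $\prod_x\kappa_x\le4^k$. Consequently, at least $k/2$ patterns satisfy $\kappa_x\le16k^2$.*

*Proof.* We average the logarithm of a product of linear forms, a device used in the study of polarization constants [17].

Let $g\in\mathbb R^X$ be a centered Gaussian vector with covariance $\Gamma^{-1}$. By (S1),
$$\mathbb E\|H(g)\|_F^2=\operatorname{tr}(\Gamma\Gamma^{-1})=k.$$
Apply the inequality of arithmetic and geometric means to the squared eigenvalues of the symmetric matrix $H(g)$. By (5),
$$\prod_xg(x)^2=\big(\det H(g)\big)^2\le\left(\frac{\|H(g)\|_F^2}{k}\right)^k .$$
Taking logarithms and expectations, and using Jensen's inequality, we obtain
$$\sum_x\mathbb E\ln g(x)^2\le k\ln\frac{\mathbb E\|H(g)\|_F^2}{k}=0. \tag{S3}$$

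The left side depends only on the marginals of $g$. Each $g(x)$ is distributed as $\sqrt{\kappa_x}\,Z$, where $Z$ is standard normal. With $\gamma_{\rm E}=0.577\ldots$ denoting Euler's constant,
$$\mathbb E\ln Z^2=-\gamma_{\rm E}-\ln2>-\ln4 .$$
Thus (S3) gives $\sum_x\ln\kappa_x\le k\ln4$.

For the second claim, apply (S2) to the indicator of $x$. This gives $\kappa_x\ge1/\Gamma_{xx}\ge k^{-2}$. If $b>k/2$ patterns had $\kappa_x>16k^2$, then
$$\prod_x\kappa_x>(16k^2)^b\,k^{-2(k-b)}=16^bk^{4b-2k}>4^k,$$
a contradiction. ∎

## 2. Estimating all but a few weights

**Lemma S3.** *Let $X$ be a family of at most $k$ patterns, and let $r\ge1$ be an integer. We can compute a set $U(X,r)\subseteq X$, depending only on $X$ and $r$, with*
$$|U(X,r)|\le2^{-r}|X|$$
*and the following property. Let $f\in\mathbb R^X$ be arbitrary, and suppose that $\langle f,u\rangle$ is available to within $\eta$ for queries of length at most $2\log k+2$. Then we can compute $f(x)$ to within $(5k^3)^r\eta$ for every $x\notin U(X,r)$.*

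*The computation takes polynomial time. It uses at most $rk^2$ queries, which involve only receptors occurring in $X$.*

*Proof.* We first describe one round. Apply Lemma S1 to $X$, and call $x$ *resolved* if $\kappa_x\le16|X|^2$. By Lemma S2, at least half of $X$ is resolved. Which patterns these are does not depend on $f$.

Every product $u_au_b$ has length at most $2\log k+2$. We can therefore form a matrix $\hat H$ with $\|\hat H-H(f)\|_F\le k\eta$. Let $\hat f$ minimize $\|H(\hat f)-\hat H\|_F$. Then $H(\hat f-f)$ is the orthogonal projection of $\hat H-H(f)$ onto the image of $H$, so its norm is at most $k\eta$. By (S2), every resolved $x$ satisfies
$$|\hat f(x)-f(x)|\le4k\cdot k\eta=4k^2\eta. \tag{S4}$$

Let $X'$ consist of the patterns that are not resolved. From the available value of any query, subtract $\sum_{x\in X\setminus X'}\hat f(x)u(x)$. The result approximates $\langle f|_{X'},u\rangle$ to within
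$$\eta+k\cdot4k^2\eta\le5k^3\eta .$$
We can now repeat the round on $X'$, with new queries from Lemma S1 and with $5k^3\eta$ in place of $\eta$.

Stop after $r$ rounds, or earlier if no pattern remains, and let $U(X,r)$ be the remaining family. By (S4), every estimate has error at most $4k^2(5k^3)^{r-1}\eta\le(5k^3)^r\eta$. Each round uses at most $k^2$ queries and inverts one integer matrix $\Gamma$, whose entries are at most $k^2$. ∎

## 3. Measuring the queries

From now on, set
$$k=5N,\qquad t=\lfloor2\log k+2\rfloor,$$
so that $2^t\le4k^2$.

**Lemma S4.** *Assume (1), and let $\eta\in(0,1]$. With $N^{O(\log(2/\sigma))}\eta^{-2}\ln(2N_{\rm R}/\beta)$ mixtures, the following statements hold with probability at least $1-\beta$, simultaneously for all queries $u$ of length at most $t$.*

*(a) We can compute $\sum_jw_ju(A_j)$ to within $\eta$.*

*(b) If (7) holds, we can compute $\sum_jS_{ij}\bar c_ju(A_j)$ to within $B\eta$, for every $i$.*

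*Each evaluation takes time polynomial in the sample size and $N_{\rm R}$.*

*Proof.* The set $T$ is silent exactly when $c_j=0$ for all $j$ with $A_j\cap T\neq\emptyset$. Independence of the $c_j$ gives (4). It also shows that the other concentrations keep their laws when we condition on this event. Together with $\mathbb E[\xi_i\mid\boldsymbol c]=0$, this gives (8). The right side of (4) is subadditive in $T$, so $\pi(T)\ge\sigma^{|T|}$.

For the query defined by $(I,J)$, inclusion–exclusion gives
$$u(x)=\sum_{T\subseteq I}(-1)^{|T|}\,\mathbf 1[x\cap(T\cup J)=\emptyset].$$
Since $I\neq\emptyset$, we have $\sum_{T\subseteq I}(-1)^{|T|}=0$. Writing $G_i(T)$ for the left side of (8), we obtain
$$\sum_jw_ju(A_j)=\sum_{T\subseteq I}(-1)^{|T|}\ln\pi(T\cup J), \tag{S5}$$
$$\sum_jS_{ij}\bar c_ju(A_j)=\sum_{T\subseteq I}(-1)^{|T|}G_i(T\cup J). \tag{S6}$$

Put $\zeta=\eta/(16k^2)$. For $|T|\le t$, consider the variables $\mathbf 1[T\text{ silent}]$ and, in case (b), the variables $(Y_i/B)\mathbf 1[T\text{ silent}]$. There are at most $(N_{\rm R}+1)^{t+1}$ of them, and all lie in $[-1,1]$. By Hoeffding's inequality and a union bound, all their sample means are within $\zeta\sigma^t$ of their expectations, with probability at least $1-\beta$, provided that
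$$n\ge\frac{2}{\zeta^2\sigma^{2t}}\ln\frac{2(N_{\rm R}+1)^{t+1}}{\beta}. \tag{S7}$$
Because $\sigma^{-2t}\le(4k^2)^{2\log(1/\sigma)}$, this requirement has the stated form.

On this event, the sample frequency $\hat\pi(T)$ has relative error at most $\zeta\le1/2$. Its logarithm therefore has error at most $2\zeta$, and the error in (S5) is at most $2^{t+1}\zeta\le\eta/2$. The remaining $\eta/2$ allows the logarithms to be rounded.

For (b), let $a=\mathbb E\big[Y_i\mathbf 1[T\text{ silent}]\big]=G_i(T)\pi(T)$, and let $\hat a$ be the corresponding sample mean. Since $|G_i(T)|\le B$,
$$\left|\frac{\hat a}{\hat\pi(T)}-G_i(T)\right|\le\frac{|\hat a-a|+B\,|\hat\pi(T)-\pi(T)|}{\hat\pi(T)}\le4B\zeta .$$
The error in (S6) is thus at most $2^t\cdot4B\zeta\le B\eta$.

A single query involves at most $4k^2$ sets $T\cup J$. Their sample means are computed only when needed. ∎

The guarantee holds for all short queries at once, so queries may be chosen after looking at the data.

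*Missed responses.* In the noise model of Sec. II D, let $Z_i$ indicate that receptor $i$ is read as silent. Given the mixture, the variables $(Z_i-\gamma)/(1-\gamma)$ are independent, lie in $[-1,1]$, and have means $\mathbf 1[i\text{ silent}]$. Their product over $i\in T$ therefore lies in $[-1,1]$ and has mean $\pi(T)$. Using this product in place of $\mathbf 1[T\text{ silent}]$ proves (a) with the same sample size. Theorems 1 and 2 use the data only through (a).

## 4. Learning binding patterns and affinities

*Proof of Theorem 1.* Set
$$r=\lceil\log(5/\delta)\rceil,\qquad\eta=\varepsilon(5k^3)^{-r}.$$
The sample size (2) suffices for Lemma S4 with this $\eta$. We work on the event of that lemma.

Write $[i]=\{1,\dots,i\}$. For nonempty $x\subseteq[i]$, define
$$f_i(x)=\sum_{j:\,A_j\cap[i]=x}w_j .$$
The support of $f_i$ has at most $N_{\rm L}$ elements, and its nonzero values are at least $\tau$. A query vanishes on the empty pattern. Hence every query involving only receptors in $[i]$ satisfies
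$$\langle f_i,u\rangle=\sum_jw_ju(A_j), \tag{S8}$$
and Lemma S4 supplies this value to within $\eta$ when the length is at most $t$.

Start with $L_0=U_0=\emptyset$. For $i=1,\dots,N_{\rm R}$, proceed as follows.

1. Let $X_i$ consist of the pattern $\{i\}$, together with $x$ and $x\cup\{i\}$ for every $x\in L_{i-1}\cup U_{i-1}$.
2. Apply Lemma S3 to obtain $U_i=U(X_i,r)$ and estimates $\hat f_i$ on $X_i\setminus U_i$.
3. Set $L_i=\{x\in X_i\setminus U_i:\hat f_i(x)>\tau/2\}$.

The algorithm stops with failure if some $|X_i|$ exceeds $k$ or a required logarithm is undefined. Its running time is then polynomial on all inputs.

We claim that, for every $i$,
$$L_i\subseteq\operatorname{supp}f_i\subseteq L_i\cup U_i,\qquad|U_i|\le\delta N_{\rm L}. \tag{S9}$$
This holds for $i=0$, where the support is empty. Assume it for $i-1$.

A pattern in the support of $f_i$ either equals $\{i\}$ or restricts to a pattern in the support of $f_{i-1}$. Thus $\operatorname{supp}f_i\subseteq X_i$. Moreover,
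$$|X_i|\le2(N_{\rm L}+\delta N_{\rm L})+1\le5N_{\rm L}\le k.$$
Lemma S3 therefore applies to $f_i$. It gives
$$|U_i|\le2^{-r}\cdot5N_{\rm L}\le\delta N_{\rm L},$$
and estimates with error at most $\varepsilon\le\tau/3$ outside $U_i$. The threshold $\tau/2$ then separates zero from nonzero values, so $L_i=\operatorname{supp}f_i\setminus U_i$. This proves (S9).

Return $L=L_{N_{\rm R}}$ and $U=U_{N_{\rm R}}$. Since $\operatorname{supp}f_{N_{\rm R}}=\mathcal A$, we obtain (3). For $A_j\in L$, put $\hat p_j=1-\exp(-\hat f_{N_{\rm R}}(A_j))$. The map $w\mapsto1-e^{-w}$ is 1-Lipschitz on $[0,\infty)$, so $|\hat p_j-p_j|\le\varepsilon$. ∎

*Proof of Theorem 3.* Keep the final candidate family $X=X_{N_{\rm R}}\supseteq\mathcal A$. For each receptor $i$, define $h_i$ on $X$ by $h_i(A_j)=S_{ij}\bar c_j$, and set $h_i=0$ outside $\mathcal A$.

Lemma S4(b) gives $\langle h_i,u\rangle$ to within $B\eta$ for all queries of length at most $t$. Lemma S3 then gives $h_i$ to within $(5k^3)^rB\eta=\varepsilon B$ outside $U(X,r)$. This exceptional set does not depend on the function being estimated, so it is the list $U$ already returned. It contains no confirmed odorant. ∎

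## 5. Exact recovery

*Proof of Theorem 2.* Run Theorem 1 with $\delta=1$, $\varepsilon=\tau/3$ and failure probability $\beta/2$. This gives a family $X=L\cup U\supseteq\mathcal A$ of size at most $2N\le k$. Also apply Lemma S4 with failure probability $\beta/2$ and
$$\eta=\frac{\tau}{5(k+1)^m}.$$
The stated sample size suffices for both steps. We work on the event that both succeed.

Let $f(A_j)=w_j$, and let $f=0$ on $X\setminus\mathcal A$. The map $p\mapsto-\ln(1-p)$ does not decrease distances. Hence the set $\{0,w_1,\dots,w_{N_{\rm L}}\}$ has at most $m+1$ elements, and they are at least $\tau$ apart.

Order $X$ as in Lemma S1. Then
$$f(x_a)=\langle f,u_a\rangle-\sum_{b<a}u_a(x_b)f(x_b). \tag{S10}$$
We solve these equations in order. We keep a table of stored numbers, which initially contains only 0. At step $a$, evaluate the right side of (S10) using the measured query and the earlier estimates, and call the result $y_a$. If $y_a$ is within $\tau/2$ of a stored number, use that stored number as the estimate of $f(x_a)$. Otherwise, store $y_a$ and use it as the estimate.

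We claim that the following holds before each step $a$.

- The stored numbers correspond one to one with the distinct values among $0,f(x_1),\dots,f(x_{a-1})$.
- Every earlier pattern has been assigned the stored number corresponding to its true value.
- If $q\ge1$ nonzero values have occurred, every stored number has error at most $\eta(k+1)^{q-1}$. If $q=0$, the table is exact.

This holds for $a=1$. Assume it before step $a$. If $q=0$, the error of $y_a$ is at most $\eta$. Otherwise it is at most
$$\eta+k\eta(k+1)^{q-1}\le\eta(k+1)^q .$$
Since $q\le m$, both $y_a$ and all stored numbers have error at most $\tau/5$.

Thus $y_a$ lies within $2\tau/5$ of a stored number that represents the same true value, and at least $3\tau/5$ from every stored number that represents a different one. The rule therefore acts correctly. If it stores a new number, then $q$ increases by one and the error bound is preserved. This proves the claim.

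At the end, the patterns assigned the initial entry 0 are exactly those in $X\setminus\mathcal A$. Return the others. ∎

## 6. The cost of saturation

*Proof of Theorem 4.* Put $\lambda=\ln(1/\sigma)\ge2$. We define two models on $\ell$ receptors through their weights $w=-\ln(1-p)$.

In the even model, every nonempty pattern of even size has weight $1/N$. In the odd model, every pattern of odd size has weight $1/N$. In both models, we then add weight $\lambda-1$ to every singleton.

Each model has at most $N$ odorants, and every frequency is at least $1-e^{-1/N}\ge\tau$. The patterns containing a given receptor have total weight
$$\lambda-1+2^{\ell-2}/N\le\lambda .$$
By (4), both models satisfy (1).

If $T\ne[\ell]$, equally many even and odd sets are disjoint from $T$, so equally many meet $T$. By (4), $\pi(T)$ is then the same in both models. For $T=[\ell]$, the two values of $-\ln\pi(T)$ differ by $1/N$, and both are at least $(\lambda-1)\ell$. The difference $\Delta$ between the two values of $\pi([\ell])$ therefore satisfies
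$$|\Delta|\le e^{-(\lambda-1)\ell}/N .$$

By inclusion–exclusion, the probability that the set of silent receptors is exactly $W$ equals
$$\sum_{T\supseteq W}(-1)^{|T\setminus W|}\pi(T).$$
Each of the $N$ possible responses thus has probabilities differing by exactly $|\Delta|$ in the two models. The total variation distance for one response is $N|\Delta|/2$. For $n$ independent responses, it is at most $ne^{-(\lambda-1)\ell}/2$.

The odd model has $N/2$ odorants, so a correct list for it has at most $3N/4$ entries. A list that is correct for both models must contain all $N-1$ nonempty patterns. This is impossible because $N\ge8$.

The event that the learner's list is correct for the odd model therefore has probability at least $2/3$ under that model, and at most $1/3$ under the even model. It follows that $ne^{-(\lambda-1)\ell}/2\ge1/3$, that is,
$$n\ge\tfrac23\,e^{(\lambda-1)\ell}=\tfrac23\,N^{\log(1/\sigma)-\log e}.\qquad∎$$
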